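\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{conjecture}{Conjecture}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}

\title{A Short Proof of the Bound $13/34$\\ for the Union-Closed Sets Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Frankl conjectured that every finite union-closed family with a nonempty member has an element lying in at least half of its sets. Building on work of Gilmer and Sawin, Yu gave a lower bound on this proportion in terms of an optimization over couplings with bounded maximal correlation, and extracted the constant $0.38234$ from it by numerical optimization. We give a short, self-contained proof of the bound $13/34=0.38235\ldots$ that can be checked by hand. Apart from basic properties of entropy, it uses the AM--GM inequality and the convexity of one function of one variable, whose value and slope are computed at a single point. A two-point example shows that Yu's optimization cannot give more than $13/34$, so his theorem follows in full. Slightly larger constants, about $0.38288$, are known from computer-assisted proofs.
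\end{abstract}

\section{Introduction}

We study the union-closed sets conjecture in terms of binary vectors. Replacing sets by their indicator vectors turns a family of subsets of $[n]:=\{1,\dots,n\}$ into a set $A\subseteq\{0,1\}^n$, and turns union into the coordinatewise OR, written $x^n\vee y^n$. Call $A$ \emph{OR-closed} if $x^n\vee y^n\in A$ for all $x^n,y^n\in A$, and \emph{nontrivial} if it contains a nonzero vector. For $X^n=(X_1,\dots,X_n)$ uniform on $A$, let
\[
p_A:=\max_{i\in[n]}\Pr(X_i=1).
\]
Since $p_A=0$ for $A=\{0^n\}$, every positive lower bound on $p_A$, including those quoted below, concerns nontrivial sets only.

\begin{conjecture}[Frankl]
Every nontrivial OR-closed set $A$ has $p_A\ge1/2$.
\end{conjecture}

The early history of the problem is surveyed in \cite{BS}. Gilmer \cite{Gilmer} obtained the first constant bound, $0.01$, by estimating the entropy of the OR of two independent samples. His constant was soon raised to $\frac{3-\sqrt5}{2}\approx0.38197$ \cite{AHS,CL,Pebody,Sawin}; see also \cite{Boppana}. Sawin \cite{Sawin} sketched how a second, dependent pair of samples gives a further, unspecified gain. Yu \cite{Yu} placed this idea in a general bound involving maximal correlation. He reduced a special case to finitely many parameters, using a concavity result of \cite{AHS} and the Krein--Milman theorem, and optimized numerically to reach $0.38234$. Cambie \cite{Cambie}, also with a computer, evaluated the same special case as $0.3823455\ldots$.

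Liu \cite{Liu} introduced conditionally i.i.d.\ couplings. He deduced a strict improvement from the Yu--Cambie inequality, and obtained about $0.38271$ under numerically tested hypotheses. Recently Jiang \cite{Jiang} and Costa and Sadhu \cite{CS} proved the bound $0.38288525$. Their proofs combine analytic boundary estimates with computer verification over two-dimensional regions. To our knowledge, every previous proof of a constant as large as $0.38234$ depends on a computer search or verification in several variables.

This paper proves $p_A\ge13/34$ with no such step, and deduces Yu's general theorem. We use one of Liu's couplings and the reduction to two pointwise inequalities found in \cite{Jiang,CS}. The new ingredients are a choice of coupling and auxiliary function for which both inequalities have short proofs, and those proofs themselves.

\section{Main Results}

Logarithms are natural, $H$ denotes Shannon entropy, and $h(u):=-u\ln u-(1-u)\ln(1-u)$ for $u\in[0,1]$, with $0\ln0=0$. Our main result is the following.

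\begin{thm}\label{thm:main}
Every nontrivial OR-closed set $A\subseteq\{0,1\}^n$ has $p_A\ge13/34$.
\end{thm}

As $13/34=0.3823529\ldots$, this contains the numerical bounds of \cite{Yu,Cambie}. To state Yu's general theorem we recall his notation, none of which is needed to prove Theorem~\ref{thm:main}. The maximal correlation $\rho_{\mathrm m}(p;q)$ of two random variables is the supremum of the correlation coefficient between a function of $p$ and a function of $q$, the coefficient being $0$ when a variance vanishes. Let $\mathcal C_{\mathrm s}(P_p)$ be the set of symmetric joint distributions with both marginals $P_p$. For $\rho,p,q\in[0,1]$, put $\sigma(p,q):=\sqrt{p(1-p)q(1-q)}$ and
\[
\varphi(\rho,p,q):=\mathrm{median}\Big\{\max\{p,q,p+q-pq-\rho\sigma(p,q)\},\ \tfrac12,\ \min\{p+q,p+q-pq+\rho\sigma(p,q)\}\Big\}.
\]
The first entry is at most $p+q-pq\le1$, the last is at least $p+q-pq$, and the median lies between any two entries. Hence
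\begin{equation}\label{eq:phi}
\max\{p,q\}\le\varphi\le\min\{1,p+q\},\qquad |\varphi-(p+q-pq)|\le\rho\,\sigma(p,q).
\end{equation}
For $t>0$, define
\begin{equation}\label{eq:Gamma}
\Gamma(t):=\sup_{P_\rho}\ \inf_{P_p:\,\E h(p)>0,\ \E p\le t}\E_\rho\left[\inf_{P_{pq}\in\mathcal C_{\mathrm s}(P_p):\,\rho_{\mathrm m}(p;q)\le\rho}\frac{\E h(\varphi(\rho,p,q))}{\E h(p)}\right],
\end{equation}
where $P_\rho$ and $P_p$ range over finitely supported distributions on $[0,1]$. The base of the logarithm does not affect $\Gamma$.

\begin{prop}\label{prop:Gamma}
$\Gamma(t)<1$ for every $t\ge13/34$.
\end{prop}

Thus $\Gamma(t)>1$ forces $t<13/34$, and Theorem~\ref{thm:main} gives Yu's theorem.

\begin{cor}[{\cite[Theorem 1]{Yu}}]\label{cor:Yu}
Let $t\in(0,1/2)$ satisfy $\Gamma(t)>1$. Then every nontrivial OR-closed set $A\subseteq\{0,1\}^n$ has $p_A\ge t$.
\end{cor}

Theorem~\ref{thm:main} is proved in Section~\ref{sec:thm}, and Proposition~\ref{prop:Gamma} in Section~\ref{sec:prop}.

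\section{Proof of Theorem \ref{thm:main}}\label{sec:thm}

Set
\[
g(x):=x\sqrt{1-x},\qquad \kappa:=\tfrac{27}{80}\ln2.
\]
We need two inequalities, one for each of two couplings.

\begin{lem}\label{lem:shared}
For $x,y\in[0,1]$,
\[
h\big(\tfrac34xy+\tfrac14\min\{x,y\}\big)\ge20\kappa\,g(x)g(y).
\]
\end{lem}

\begin{proof}
The coefficients of the Taylor series
\begin{equation}\label{eq:series}
\ln2-h\Big(\frac{1+s}{2}\Big)=\sum_{k\ge1}\frac{s^{2k}}{2k(2k-1)}\qquad(|s|\le1)
\end{equation}
sum to $\ln2$, so the series is at most $s^2\ln2$. This is the standard bound $h(u)\ge4u(1-u)\ln2$.

Assume $x\le y$ and put $v:=(1+3y)/4$, so that the argument of $h$ in the lemma is $xv$. By the AM--GM inequality,
\begin{align*}
1-xv&=v(1-x)+\tfrac34(1-y)\ge\sqrt{3v(1-x)(1-y)},\\
3v^3&=3\big(\tfrac14+\tfrac{3y}8+\tfrac{3y}8\big)^3\ge\big(\tfrac{27}{16}y\big)^2.
\end{align*}
Therefore $4xv(1-xv)\ge4x\sqrt{3v^3(1-x)(1-y)}\ge\frac{27}4g(x)g(y)$. Multiply by $\ln2$.
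\end{proof}

\begin{lem}\label{lem:indep}
For $x,y\in[0,1]$,
\[
h(xy)\ge\tfrac{17}{20}\big(xh(y)+yh(x)\big)-\kappa\,g(x)g(y).
\]
\end{lem}

\begin{proof}
By continuity we may take $x,y\in(0,1)$. Let
\begin{equation}\label{eq:psi}
\psi(x):=\frac{h(x)}x=1-\ln x-\sum_{k\ge1}\frac{x^k}{k(k+1)}.
\end{equation}
After division by $xy$, the claim is that
\[
D(x,y):=\psi(xy)-\tfrac{17}{20}\big(\psi(x)+\psi(y)\big)+\kappa\sqrt{(1-x)(1-y)}\ge0.
\]

\emph{Reduction to $x=y$.} By \eqref{eq:psi},
\begin{equation}\label{eq:diag}
2D(x,y)-D(x,x)-D(y,y)=\sum_{k\ge1}\frac{(x^k-y^k)^2}{k(k+1)}-\kappa\big(\sqrt{1-x}-\sqrt{1-y}\big)^2.
\end{equation}
The AM--GM inequality, applied to $x^{k-1}+x^{k-2}y+\dots+y^{k-1}$, gives $(x^k-y^k)^2\ge k^2(xy)^{k-1}(x-y)^2$. Since $\frac k{k+1}\ge\frac12$ and $1-xy\le(1-x)+(1-y)$, the sum in \eqref{eq:diag} is at least
\[
\frac{(x-y)^2}{2(1-xy)}\ge\frac{(x-y)^2}{2\big(\sqrt{1-x}+\sqrt{1-y}\big)^2}=\tfrac12\big(\sqrt{1-x}-\sqrt{1-y}\big)^2.
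\]
As $\kappa<\frac12$, the quantity \eqref{eq:diag} is nonnegative. It therefore suffices to show that $F(x):=D(x,x)/(1-x)$ is positive.

\emph{Convexity of $F$.} Let $L(u):=-\ln(1-u)/u=\sum_{k\ge0}u^k/(k+1)$. From $\psi(x)=-\ln x+(1-x)L(x)$ and $-\ln x=(1-x)L(1-x)$ we get
\[
F(x)=\kappa+\tfrac3{10}L(1-x)+\Big[(1+x)L(x^2)-\tfrac{17}{10}L(x)\Big].
\]
The coefficient of $x^k$ in the bracket is $\frac1{\lfloor k/2\rfloor+1}-\frac{17}{10(k+1)}$. For $k=2,3,4$ it equals $-\frac1{15},\frac3{40},-\frac1{150}$. For $k\ge5$ it is at least $\frac2{k+2}-\frac{17}{10(k+1)}>0$. Also $L''\ge\frac23$ on $(0,1)$. Hence
\[
F''(x)\ge\tfrac15-\tfrac2{15}+\tfrac9{20}x-\tfrac2{25}x^2\ge\tfrac1{15}\qquad(0<x<1).
\]

\emph{Evaluation at one point.} Using $uL'(u)=\frac1{1-u}-L(u)$, we find
\begin{align*}
F(\tfrac23)&=\tfrac{117}{20}\ln3-\tfrac9{16}\ln2-\tfrac{15}4\ln5\approx0.0016,\\
F'(\tfrac23)&=9\ln5-\tfrac{27}{10}\ln2-\tfrac{459}{40}\ln3\approx0.0069.
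\end{align*}
The five-place values $\ln2\approx0.69315$, $\ln3\approx1.09861$, $\ln5\approx1.60944$ are enough to confirm that $F(\frac23)>10^{-3}$ and $|F'(\frac23)|<10^{-2}$. With $d:=x-\frac23$, Taylor's theorem gives
\[
F(x)\ge F(\tfrac23)+F'(\tfrac23)\,d+\tfrac1{30}d^2\ge F(\tfrac23)-\tfrac{15}2F'(\tfrac23)^2>0.\qedhere
\]
\end{proof}

We now prove the theorem. A nontrivial singleton has $p_A=1$, so assume $|A|\ge2$. Let $f_i(x^{i-1})$ be the probability that a uniform element of $A$ has $i$-th bit $0$, given that it begins with $x^{i-1}$. For prefixes that do not occur, set $f_i:=0$.

Fix $\theta\in\{0,\frac14\}$. For $i\in[n]$, let $U_i,V_i,W_i$ be uniform on $[0,1]$ and let $B_i$ be a bit with mean $\theta$, all independent. Generate $X^n$ and $Y^n$ one coordinate at a time. At step $i$, put
\[
S_i:=f_i(X^{i-1}),\qquad T_i:=f_i(Y^{i-1}),\qquad
(U_i',V_i'):=\begin{cases}(U_i,V_i),&B_i=0,\\(W_i,W_i),&B_i=1.\end{cases}
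\]
Let $X_i=0$ exactly when $U_i'<S_i$, and let $Y_i=0$ exactly when $V_i'<T_i$.

Each of $U_i',V_i'$ is uniform and independent of the past, so each of $X^n,Y^n$ is uniform on $A$. In particular, $S_i$ and $T_i$ have a common law that does not depend on $\theta$, and
\begin{equation}\label{eq:marg}
\E S_i=\Pr(X_i=0)\ge1-p_A,\qquad\sum_{i=1}^n\E h(S_i)=H(X^n)=\ln|A|.
\end{equation}
The vector $Z^n:=X^n\vee Y^n$ lies in $A$, and $Z^{i-1}$ is a function of $(X^{i-1},Y^{i-1})$. By the chain rule, and because conditioning reduces entropy,
\begin{equation}\label{eq:chain}
\ln|A|\ge H(Z^n)\ge\sum_{i=1}^nH(Z_i\mid X^{i-1},Y^{i-1})=\sum_{i=1}^n\E h\big((1-\theta)S_iT_i+\theta\min\{S_i,T_i\}\big).
\end{equation}

For $\theta=0$, the variables $S_i,T_i$ are independent, so \eqref{eq:chain}, Lemma~\ref{lem:indep} and \eqref{eq:marg} give
\begin{equation}\label{eq:first}
\ln|A|\ge\tfrac{17}{10}(1-p_A)\ln|A|-\kappa\sum_{i=1}^n\big(\E g(S_i)\big)^2.
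\end{equation}
For $\theta=\frac14$, they are i.i.d.\ given $(B^n,W^n)$, being then the same function of $U^n$ and of $V^n$ respectively. Thus
\[
\E[g(S_i)g(T_i)]=\E\Big[\big(\E[g(S_i)\mid B^n,W^n]\big)^2\Big]\ge\big(\E g(S_i)\big)^2,
\]
and \eqref{eq:chain} and Lemma~\ref{lem:shared} give
\begin{equation}\label{eq:second}
\ln|A|\ge20\kappa\sum_{i=1}^n\big(\E g(S_i)\big)^2.
\end{equation}
Add $20$ times \eqref{eq:first} to \eqref{eq:second} and divide by $\ln|A|$. The result is $21\ge34(1-p_A)$, that is, $p_A\ge13/34$.\qed

\section{Proof of Proposition \ref{prop:Gamma}}\label{sec:prop}

We test \eqref{eq:Gamma} on a rational approximation to the two-point optimizer found in \cite{Yu,Cambie}. Liu \cite[Remark 1]{Liu} already noted that intermediate values of $\rho$ gain nothing at that optimizer.

Let $x:=\frac{57}{85}$ and $w:=\frac{35}{38}$. Let $p$ equal $1-x$ with probability $w$, and $1$ otherwise. Then $\E p=1-wx=\frac{13}{34}\le t$ and $\E h(p)=wh(x)>0$.

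Given $\rho\in[0,1]$, put $r:=\min\{\rho,\frac3{35}\}$, and note that $\frac3{35}=\frac{1-w}w$. On the values $(1-x,\,1)$, take the symmetric coupling
\[
P_{pq}=\begin{bmatrix}w^2-rw(1-w)&(1+r)w(1-w)\\(1+r)w(1-w)&(1-w)^2-rw(1-w)\end{bmatrix}.
\]
Its entries are nonnegative and its correlation coefficient is $-r$. Every function of a two-valued variable is affine, so $\rho_{\mathrm m}(p;q)=r\le\rho$. By \eqref{eq:phi}, $\varphi=1$ whenever $p=1$ or $q=1$. Hence the ratio in \eqref{eq:Gamma} equals $N/h(x)$, where
\[
N:=w\big(1-\tfrac3{35}r\big)h(\varphi_0),\qquad\varphi_0:=\varphi(\rho,1-x,1-x).
\]
We use the values
\[
h(x)=\ln85-\tfrac{57}{85}\ln57-\tfrac{28}{85}\ln28=0.633761\ldots,\qquad h(x^2)=0.688076\ldots,
\]
the second of which comes from \eqref{eq:series} with $s=-727/7225$.

If $\rho\ge\frac3{35}$, then $h(\varphi_0)\le\ln2$ gives $N\le\frac{32}{35}\ln2=0.633734\ldots$.

If $\rho<\frac3{35}$, then $r=\rho$. By \eqref{eq:phi}, $|1-\varphi_0-x^2|\le\rho/4$. Since $h$ is concave and $0<h'(x^2)=\ln\frac{3976}{3249}<\frac{727}{3249}<0.224$,
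\[
h(\varphi_0)=h(1-\varphi_0)\le h(x^2)+0.056\rho\le\big(1+\tfrac3{35}\rho\big)h(x^2).
\]
It follows that $N\le wh(x^2)=0.633754\ldots$.

So $N<0.63376$ for every $\rho$. Averaging over an arbitrary $P_\rho$ gives $\Gamma(t)\le0.63376/h(x)<1$.\qed

\section{Discussion}

The outline of Section~\ref{sec:thm} comes from earlier work. The estimate \eqref{eq:chain} is Gilmer's \cite{Gilmer}, the comparison with $xh(y)+yh(x)$ is due to Chase and Lovett \cite{CL}, and averaging two couplings is Sawin's idea \cite{Sawin}. Our dependent pair has the law of \cite[Example 4]{Liu} with the coefficient there fixed at $1/2$. Bounding its entropy below by a product, whose expectation is then at least a square, is the method of \cite[Proposition 3.1]{Jiang} and \cite[Section 3]{CS}. The series \eqref{eq:psi} also appears in both papers.

The computer is avoided through the choice $\theta=\frac14$, $g(x)=x\sqrt{1-x}$. It makes Lemma~\ref{lem:shared} a consequence of AM--GM, with equality at $x=y=\frac23$. It lets the sum of squares in \eqref{eq:diag} absorb the product term, which removes one variable. Finally, $g$ contributes only a constant to $F$, so convexity can be read from a power series. The diagonal case of Lemma~\ref{lem:indep} is a relative of Boppana's inequality $h(x^2)\ge\frac{1+\sqrt5}2xh(x)$ \cite{Boppana}, but we do not need that inequality. Nor do we need, or reprove, Yu's cardinality reduction or his numerical finding that $\Gamma(0.38234)>1$. The cost of our choice is about $0.0005$ in the constant, compared with \cite{Jiang,CS}.

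A reader who wants only the implication in Corollary~\ref{cor:Yu}, without any explicit constant, can avoid numerical values altogether. The following argument keeps Yu's coupling. It replaces his nested optimizations and the tensorization lemma he cites by a standard martingale computation.

Suppose that $|A|\ge2$, that $p_A\le t$, and that some $P_\rho$ makes the outer infimum in \eqref{eq:Gamma} equal to $\gamma>1$. For each $\rho$, generate $X^n,Y^n$ so that, given the past, the bits $X_i,Y_i$ have means $p_i:=1-f_i(X^{i-1})$ and $q_i:=1-f_i(Y^{i-1})$, and $X_i\vee Y_i$ has mean $\varphi(\rho,p_i,q_i)$. By \eqref{eq:phi}, such bits exist and their conditional covariance is at most $\rho\,\sigma(p_i,q_i)$ in absolute value. The pair $(X^n,Y^n)$ is symmetric, with both marginals uniform on $A$. Revealing one bit at a time, we can write any centered functions $\xi$ of $X^n$ and $\eta$ of $Y^n$ as
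\[
\xi=\sum_ia_i(X^{i-1})(X_i-p_i),\qquad\eta=\sum_ib_i(Y^{i-1})(Y_i-q_i).
\]
The summands are martingale differences for the joint history, so terms with different indices are orthogonal. By the Cauchy--Schwarz inequality,
\[
\Cov(\xi,\eta)\le\rho\sum_i\E\big[|a_ib_i|\,\sigma(p_i,q_i)\big]\le\rho\sqrt{\Var(\xi)\Var(\eta)}.
\]
Hence $\rho_{\mathrm m}(p_i;q_i)\le\rho$. The law of $p_i$ does not depend on $\rho$ and has mean at most $t$. So \eqref{eq:Gamma} gives $\E_\rho\E h(\varphi(\rho,p_i,q_i))\ge\gamma\,\E h(p_i)$, an inequality that is trivial when $\E h(p_i)=0$. Summing over $i$ as in \eqref{eq:chain} yields $\ln|A|\ge\gamma\ln|A|$, a contradiction.

\end{document}
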